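\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\One}[1]{\mathbbm{1}\{#1\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Selection from Hierarchical Data without Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

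\begin{abstract}
Conformal selection identifies units with desirable unobserved outcomes while controlling the false discovery rate (FDR). Its extension to hierarchical data assumes exchangeability between and within groups. It was left open whether the FDR can be controlled conditionally on the group features, or when groups have no internal symmetry. We show that neither kind of exchangeability is needed. We construct \emph{ladder e-values}, which control the FDR in finite samples whenever the groups are independent, each has bounded influence, and the estimated number of false selections is not too small in expectation. Conditional control is essentially impossible if the test groups carry no labels, but one label per group suffices, even if every group is a stationary time series with its own unknown law. We give a randomized and a deterministic procedure, neither with a tuning parameter. In smooth problems with $M$ groups, each misses only $O(\log M)$ of the order-$M$ selections of the uncorrected Benjamini--Hochberg procedure, whereas a fixed additive correction must be of order at least $\sqrt M$. Lower bounds, matched by the two procedures up to a logarithm, quantify the tradeoff between stability and power. The same theorem gives FDR control at the nominal level for independent compound p-values.
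\end{abstract}

\section{Introduction}

Machine learning predictions are routinely used to decide which candidates deserve an expensive follow-up, such as a laboratory assay or a place in a clinical study. The outcomes are unknown when the shortlist is drawn up, so some of its members will be mistakes, and one would like to bound their share without trusting the model. \emph{Conformal selection} (CS) \citep{jin2023a} does this by comparing each candidate with labeled units and passing the resulting p-values to the Benjamini--Hochberg (BH) procedure \citep{bh1995}. Write $H_i=1$ if candidate $i$ is \emph{null}, meaning that its outcome misses the target, and $H_i=0$ otherwise. When all units are exchangeable, the selected set $\cR$ satisfies
\[
\mathrm{FDR}=\E[\FDP]\le\alpha,\qquad \FDP=\frac{\sum_{i\in\cR}H_i}{|\cR|\vee1}.
\]

\citet{leeren2025} studied this task for data that come in groups. They showed that BH can exceed its level, and they restored validity with e-values, assuming that the groups are exchangeable and that the units within each group are too. Their paper closes with two questions. Can the FDR be controlled \emph{conditionally on the group features}, which destroys the first symmetry? Can one handle groups, such as time series, that lack the second? They also observed empirically that their deterministic procedure was less powerful than their randomized one. This paper answers both questions and proves a tradeoff of that kind.

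\subsection{Selection with heterogeneous groups}

The following settings show how the two symmetries fail.

\paragraph{A fixed collection of sites.} A health system screens patients at its own clinics, each of which has a few past outcomes on record. It wants a guarantee for these clinics. An average over clinics that might have been sampled instead is of little use to it.

\paragraph{Panel data.} Each subject has one labeled visit and several unlabeled ones. Subjects differ in unknown ways and visits are serially dependent. At best, each subject's record is stationary.

\paragraph{Structured outputs.} A language model produces answers that consist of several claims. Some answers are checked in full and the rest are not checked. Claims within an answer are neither exchangeable nor identically distributed, and longer answers may be less reliable.

\subsection{Our contributions}

\begin{itemize}
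\item \emph{FDR control from a first-moment condition.} Theorem~\ref{thm:valid} controls the FDR in finite samples for independent groups with arbitrary laws and arbitrary internal dependence. The labeled and unlabeled data are linked only by an inequality between expectations.
\item \emph{Conditional control from one label per group.} Without labels in the test groups, conditional control forces a trivial procedure (Proposition~\ref{prop:none}). With one label in each, we control the FDR conditionally on all group features and latent effects, although every within-group conformal p-value is at least $1/2$.
\item \emph{Power guarantees and lower bounds.} We compare our procedures with uncorrected BH on the realized data set (Theorems~\ref{thm:rand} and~\ref{thm:det}). In smooth problems they miss $O(\log M)$ of its selections (Corollary~\ref{cor:smooth}). Theorem~\ref{thm:lower} gives a family of problems on which the randomized procedure has the smallest possible loss up to a constant. On that family the deterministic procedure is optimal, up to a logarithm, among threshold procedures that rarely return the empty set.
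\end{itemize}

Section~\ref{sec:setup} states the problem and reviews earlier work. Section~\ref{sec:warm} explains why direct approaches fail. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x_+=x\vee0$. The point mass at $s$ is $\delta_s$, and $\Phi$ is the standard normal distribution function. For a measure $\mu$ on $\R$ we abbreviate $\mu((-\infty,t])$ to $\mu(t)$. A \emph{half-line} is a set $I\subseteq\R$, possibly empty, that contains $(-\infty,t]$ whenever it contains $t$.

\section{Problem setup}\label{sec:setup}

There are $M$ groups of units. A unit has covariates $X$, a real outcome $Y$ and a null indicator $H=\One{Y\le c(X)}$, where the cutoff function $c$ is given. It also has a score $S$, with small values indicating promising units. The score function is fitted on separate data and may use the group features. Some units are labeled. The others are \emph{test units}, indexed by $i\in[n]$.

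With group $j$ we associate three finite nonnegative measures on $\R$. The first two are
\[
R_j=\sum_{\text{test units $i$ in group }j}\delta_{S_i},\qquad
V_j=\sum_{\text{test units $i$ in group }j}H_i\,\delta_{S_i}.
\]
The third, $A_j$, is computed from the observed data of group $j$. Let $R$, $V$ and $A$ be the sums over $j$. Thresholding the scores at $t$ makes $R(t)$ selections, of which an unobserved number $V(t)$ are false. We use $A(t)$ to estimate $V(t)$.

Let $\cG$ be a $\sigma$-field containing the information on which we wish to condition, including the score function. The goal is
\begin{equation}\label{eq:goal}
\E[\FDP\mid\cG]\le\alpha\quad\text{almost surely}.
\end{equation}

\begin{assumption}\label{asm:main}
Conditionally on $\cG$:
\begin{enumerate}
\item[(i)] the triples $(A_j,R_j,V_j)$, $j\in[M]$, are independent;
\item[(ii)] $\E[V(t)\mid\cG]\le\E[A(t)\mid\cG]$ for every $t\in\R$;
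\item[(iii)] there are known $\cG$-measurable numbers $a\ge0$ and $b\ge1$ such that every $R_j$ has mass at most $b$, and every $A_j$ either has mass at most $a$ or is $\cG$-measurable.
\end{enumerate}
\end{assumption}

Condition (ii) concerns only the totals and need not hold group by group. The next two examples correspond to the two questions of \citet{leeren2025}.

\begin{example}[Labels in every group]\label{ex:cond}
Group $j$ has $k_j\ge1$ labeled units and $u_j$ test units. Put
\[
A_j=\frac{u_j}{k_j}\sum_{\text{labeled units $l$ in group }j}H_l\,\delta_{S_l}.
\]
Let $\cG$ contain the sizes, the group features and any latent group effects. Suppose that, given $\cG$, the groups are independent and the units within a group have a common marginal law. Then Assumption~\ref{asm:main} holds with $a=b=\max_ju_j$. This covers groups that are i.i.d.\ given their features, as well as stationary time series. By the tower property, \eqref{eq:goal} implies FDR control conditional on the group features.
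\end{example}

\begin{example}[New groups]\label{ex:new}
The groups are i.i.d.\ and have at most $N$ units each. Their internal structure is arbitrary, and their sizes may be informative. The first $K$ groups are fully labeled and the others are unlabeled. Put $A_j=\frac{M-K}{K}\sum_lH_l\delta_{S_l}$ for $j\le K$, summing over the units of group $j$, and $A_j=0$ for $j>K$. Assumption~\ref{asm:main} holds with $a=N(M-K)/K$ and $b=N$, where $\cG$ is generated by the score function.
\end{example}

Our benchmark for power is BH applied to the \emph{pooled p-values} $q_i/n$, where $q_i=A(S_i)$. Define
\[
Q(y)=|\{i:q_i\le y\}|,\qquad B=\max\{r\ge0:Q(\alpha r)\ge r\},\qquad \cR_\BH=\{i:q_i\le\alpha B\},
\]
so that $|\cR_\BH|=B$. We write $B(\alpha)$ and $\cR_\BH(\alpha)$ when the level varies. The benchmark omits even the usual ``$+1$'' of conformal p-values, and in general it does not control the FDR. We measure the cost of validity by
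\[
\Loss(\cR)=|\cR_\BH\setminus\cR|.
\]

\subsection{Multiple testing with e-values}

Nonnegative variables $e_1,\dots,e_n$ are \emph{compound e-values} given $\cG$ if $\E[n^{-1}\sum_iH_ie_i\mid\cG]\le1$ \citep{wang2022,ignatiadis2024}. Like \citet{renbarber2024} and \citet{leeren2025}, we use e-values that take only two values:
\begin{equation}\label{eq:evalue}
e_i=\frac{n}{\alpha r}\One{i\in\cC},
\end{equation}
for a data-dependent \emph{candidate set} $\cC$ and a data-dependent $r>0$. The e-BH procedure of \citet{wang2022} then selects $\cC$ if $|\cC|\ge r$, and nothing otherwise. The U-eBH procedure of \citet{xu2023} selects $\cC$ if $|\cC|\ge Ur$, where $U$ is an independent uniform variable on $[0,1]$.

\subsection{Related work}

Prediction sets for hierarchical data were developed by \citet{dunn2023} and \citet{lbw2023}, and \citet{mallick2026} make use of a few observations from the test group. For selection, the closest work is \citet{leeren2025}, and \citet{sun2026} treat an online version. \citet{baijin2026} construct e-values for general bounded risks under exchangeability. \citet{jin2023b} handle covariate shift by combining leave-one-out thresholds with the random pruning of \citet{fithian2022}. In that setting, \citet{lim2026} shows that the worst-case excess FDR of BH is of square-root order, as it is in our Proposition~\ref{prop:fail}.

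Thresholding a conservative estimate of the FDP is known to control the FDR asymptotically \citep{storey2004}. Concentration inequalities give finite-sample guarantees at the price of a square-root margin \citep{ltt2025}. For p-values, condition (ii) is the definition of \emph{compound p-values}. \citet{barber2025} show that under independence BH then has FDR at most $1.93\alpha$, and that $7\alpha/6$ can occur. Compound p-values are also obtained by pooling across hypotheses in \citet{lbsr2026}, who cover random hypotheses, and in \citet{ignatiadis2026}. We instead modify the procedure, so that the level is $\alpha$ and the loss is far below the square-root scale.

Our construction borrows three ideas. Replacing one observation by an independent copy is the standard device of stability theory \citep{bousquet2002}. Definition~\ref{def:ladder} is a decreasing analogue of the ladder functions used in differential privacy \citep{zhang2015}. The recursion \eqref{eq:det} is related to the gap-chasing iteration of \citet{nguyen2025} for dependency graphs. Their method needs individually valid p-values, and its cost can grow exponentially with the number of iterations. Ours allows an estimated null distribution and runs in time $O(n\log n)$ given the $q_i$.

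\section{Warm-up}\label{sec:warm}

\subsection{Labels in the test groups are necessary}

Consider the i.i.d.\ model of \citet{leeren2025}. Group features $G_j$ are drawn from $P_G$, and group $j$ consists of $N$ independent draws from $P_{Z\mid G=G_j}$, where $Z=(X,Y)$. There are $K$ labeled groups, and the other groups have no labels. The next result adapts the argument of \citet{vovk2012} and \citet{lei2014}.

\begin{proposition}\label{prop:none}
Suppose that a procedure satisfies $\E[\FDP\mid G_{K+1},\dots,G_M]\le\alpha$ almost surely for all $P_G$ and $P_{Z\mid G}$. Whenever $P_G$ is nonatomic, $\P\{\cR\ne\varnothing\mid G_{K+1},\dots,G_M\}\le\alpha$ almost surely.
\end{proposition}

Thus no amount of data from other groups can replace labels in the test groups. If one could request labels for a simple random sample of all test units, ordinary CS would apply. Example~\ref{ex:cond} covers the situation in which the labels are whatever each group already has.

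\subsection{Failure of a fixed correction}

CS adds one pseudo-observation to the count of labeled nulls. The analogue here is to fix $k\ge0$ and use the largest threshold $t$ with $A(t)+k\le\alpha R(t)$.

\begin{proposition}\label{prop:fail}
For every $\alpha\in(0,1)$ there is $c>0$ with the following property. For all large even $M$ and all $k\le c\sqrt M$, this rule has FDR greater than $\alpha$ in some instance of Example~\ref{ex:cond} in which each group consists of two i.i.d.\ units, one of them labeled.
\end{proposition}

\subsection{Intuition behind our proposal}

Condition (ii) applies to fixed thresholds. BH stops where $A$ happens to be low, and without exchangeability no martingale cancels the resulting bias. A margin of order $\sqrt M$ covers the worst case. On most data sets, however, one group hardly moves the threshold, and a much smaller margin should do.

We therefore track how the number of selections would fall if $x=1,2,\dots$ groups were changed for the worse. The threshold is computed from a pessimistic member of this sequence, and the e-values are normalized by a more optimistic one. The gap between the two is an observable price for the instability of the data at hand.

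\section{Main results}\label{sec:main}

Section~\ref{sec:valid} gives a general family of e-values. Sections~\ref{sec:rand} and~\ref{sec:det} derive a randomized and a deterministic procedure from it, and Section~\ref{sec:lower} gives lower bounds.

\subsection{Controlling the conditional FDR}\label{sec:valid}

A \emph{data set} is a pair $D=(A,R)$ of finite measures on $\R$, where $R$ is a sum of point masses.

\begin{definition}\label{def:ladder}
Two data sets $D$ and $D'$ are \emph{close} if $|A(t)-A'(t)|\le a$ and $|R(t)-R'(t)|\le b$ for all $t$. A \emph{ladder} is a sequence $r_0,r_1,\dots$ of positive measurable functions of the data set such that
\[
r_{x+1}(D)\le r_x(D')\qquad\text{for all $x\ge0$ and all close $D,D'$.}
\]
\end{definition}

Given a ladder, the \emph{ladder e-values} are \eqref{eq:evalue} with
\begin{equation}\label{eq:cand}
\cC=\{i:q_i\le\alpha r_6-2a\},\qquad r=r_2.
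\end{equation}

\begin{theorem}\label{thm:valid}
Under Assumption~\ref{asm:main}, the ladder e-values of any ladder are compound e-values given $\cG$. Consequently, both e-BH and U-eBH applied to them satisfy $\E[\FDP\mid\cG]\le\alpha$.
\end{theorem}

We build ladders from the nondecreasing maps
\[
\Psi_x(r)=Q(\alpha r-xa)-xb,\qquad x=0,1,2,\dots
\]
If we commit to making $r$ selections, we can afford $\alpha r$ estimated false ones. Then $\Psi_x(r)$ is a lower bound on the number of selections this buys after any $x$ groups are changed. Let $B_x$ be the largest $r>0$ with $\Psi_x(r)\ge r$, or zero if there is none. With $q_{(1)}\le\dots\le q_{(n)}$ and $\max\varnothing=0$,
\begin{equation}\label{eq:Bx}
B_x=\max\{k-xb:\ k\in[n],\ q_{(k)}+xa\le\alpha(k-xb)\}.
\end{equation}
In particular $B_0=B$. Our two ladders are
\begin{align}
r_x&=1\vee B_x, \label{eq:rand}\\
r_x&=\max\{1,\ B_x/2,\ \Psi_x(r_{x+4})\}. \label{eq:det}
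\end{align}
The recursion \eqref{eq:det} is solved downward in $x$. It gives $r_x=1$ when $xb\ge n$, since then $\Psi_x\le0$.

\begin{lemma}\label{lem:ladder}
Both \eqref{eq:rand} and \eqref{eq:det} are ladders. For both, $r_x\le1\vee B$ and $\cC\subseteq\cR_\BH$.
\end{lemma}

Algorithm~\ref{alg:main} summarizes the procedures. By Theorem~\ref{thm:valid}, both are valid under Assumption~\ref{asm:main}. The further conditions below concern power only.

\begin{algorithm}[h]
\caption{Selection with ladder e-values}\label{alg:main}
\KwIn{Test scores $S_1,\dots,S_n$, estimate $A$, bounds $a,b$, level $\alpha$.}
\textbf{Step 1:} Compute and sort $q_i=A(S_i)$.

\textbf{Step 2:} Compute $B_x$ from \eqref{eq:Bx} for $x=2,6,10,\dots$, until $x\ge6$ and $xb\ge n$.

\textbf{Step 3 (randomized):} Compute $r_2,r_6$ from \eqref{eq:rand} and draw $U\sim\mathrm{Unif}[0,1]$.

\textbf{Step 3 (deterministic):} Compute $r_2,r_6$ from \eqref{eq:det} and set $U=1$.

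\textbf{Step 4:} Form $\cC=\{i:q_i\le\alpha r_6-2a\}$.

\KwOut{$\cR=\cC$ if $|\cC|\ge Ur_2$, and $\cR=\varnothing$ otherwise.}
\end{algorithm}

\subsection{Selection with the randomized procedure}\label{sec:rand}

The randomized procedure has a power guarantee that needs no assumption on the data. Let $\E_U$ denote expectation over $U$ alone.

\begin{theorem}\label{thm:rand}
For every data set, the randomized procedure at level $\alpha$ has the following properties.
\begin{enumerate}
\item[(a)] $\cC\supseteq\cR_\BH(\alpha')$ for every $\alpha'\in[0,\alpha)$ with $(\alpha-\alpha')B(\alpha')\ge6(a+b)$.
\item[(b)] $\E_U[\Loss(\cR)]\le2(B-|\cC|)$.
\end{enumerate}
Consequently, integrating over the level,
\[
\int_0^1\E_U[\Loss(\cR)]\,d\alpha\le12(a+b)(1+\log n).
\]
\end{theorem}

In Example~\ref{ex:cond}, part (a) says that the reduction in level is of the order of the largest group size divided by the number of selections. Averaged over levels, the number of missed selections is of order at most $\log n$ times the largest group size.

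\subsection{Selection with the deterministic procedure}\label{sec:det}

The randomized procedure occasionally discards its whole candidate set, which a user may find unacceptable. The recursion \eqref{eq:det} is designed to make $|\cC|\ge r_2$ hold without a random factor. It starts at half of the penalized BH count and iterates the BH map upward, reducing the penalty at each step. The iteration converges quickly if $Q$ satisfies a slope condition below the BH threshold.

\begin{theorem}\label{thm:det}
Let $h=a/\alpha+b$. Suppose that, for some $\gamma\in(0,1]$ and $L\ge0$, the data set satisfies
\begin{equation}\label{eq:slope}
Q(\alpha(B-y))\ge B-(1-\gamma)y-L\qquad\text{for all }y\in[0,3B/4],
\end{equation}
and that $B\ge8L/\gamma+80h\gamma^{-2}\log(e+B/h)$. Then the deterministic procedure returns a nonempty set, and
\[
\Loss(\cR)\le\frac L\gamma+\frac{5h}{\gamma^2}.
\]
The randomized procedure satisfies $\E_U[\Loss(\cR)]\le2(L+6h)/\gamma$.
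\end{theorem}

Neither procedure needs to know $\gamma$ or $L$. In smooth problems, \eqref{eq:slope} holds with a constant $\gamma$ and $L=O(\log M)$, whatever the dependence within groups.

\begin{corollary}\label{cor:smooth}
Let $M\to\infty$ under Assumption~\ref{asm:main}, treating the information in $\cG$ as fixed. Suppose that $a$, $b$ and the masses of the $A_j$ stay bounded, and that all measures are supported on $(0,1]$. Suppose that $\E R(\cdot)/M\to\rho$ and $\E A(\cdot)/M\to\nu$ in $C^1[0,1]$, with $\rho'>0$. Finally, suppose that for some $t^*\in(0,1)$,
\[
\nu<\alpha\rho\text{ on }(0,t^*),\qquad \nu>\alpha\rho\text{ on }(t^*,1],\qquad \nu'(t^*)>\alpha\rho'(t^*).
\]
Then $B/M\to\rho(t^*)$ in probability, and both procedures satisfy $\E[\Loss(\cR)]=O(\log M)$.
\end{corollary}

In Examples~\ref{ex:cond} and~\ref{ex:new}, $A$ is unbiased for $V$, so $t^*$ is the largest threshold whose limiting FDP is at most $\alpha$. Both procedures therefore attain the limiting power of an oracle that knows this threshold.

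\subsection{The tradeoff between stability and power}\label{sec:lower}

The bounds in Theorem~\ref{thm:det} contain the terms $h/\gamma$ and $h/\gamma^2$. We now show that this difference reflects a real constraint. In the problems below, units near the BH threshold are null with probability $\alpha+\sigma$, and $\gamma$ is of order $\sigma$. A \emph{threshold procedure} is any procedure, randomized or not, that selects the test units with scores in some half-line.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c,C,\sigma_0>0$ with the following property. For all $\sigma\in(0,\sigma_0]$ and $M\ge C\sigma^{-2}$, there is an instance of Example~\ref{ex:cond}, with $M$ groups of two i.i.d.\ units of which one is labeled, on which the following hold.
\begin{enumerate}
\item[(a)] Every procedure with FDR at most $\alpha$ has $\E[\Loss(\cR)]\ge c/\sigma$. The randomized procedure has $\E[\Loss(\cR)]\le26/\sigma$.
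\item[(b)] Every threshold procedure with FDR at most $\alpha$ satisfies
\[
\sigma\,\E[\Loss(\cR)]+M\,\P\{\cR=\varnothing\}\ge c/\sigma.
\]
If $M\ge C\sigma^{-2}\log M$, the deterministic procedure has $\P\{\cR=\varnothing\}\le M^{-2}$ and $\E[\Loss(\cR)]\le C\sigma^{-2}\log M$.
\end{enumerate}
\end{theorem}

On these instances BH always makes order $M$ selections. A valid threshold procedure must either return nothing with probability at least $c/(2M\sigma)$, or miss at least $c/(2\sigma^2)$ selections on average. The bound applies to randomized procedures as well, so what costs power is the refusal ever to return the empty set.

\section{Extensions}\label{sec:ext}

\paragraph{Compound p-values.} Let the scores be p-values $p_1,\dots,p_n$ that satisfy $\sum_i\P\{H_i=1,\ p_i\le t\}\le nt$ for $t\in[0,1]$. Suppose that the pairs $(p_i,H_i)$ form independent blocks of size at most $b$. Assumption~\ref{asm:main} holds with the deterministic estimate $A(t)=nt$ on $[0,1]$ and $a=0$, and $\cR_\BH$ is the ordinary BH set. Algorithm~\ref{alg:main} thus controls the FDR at level $\alpha$. For $b=1$ it avoids the factor $1.93$ of \citet{barber2025}. Averaged over levels, the randomized procedure then gives up at most $12(1+\log n)$ rejections, on every data set.

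\paragraph{Other dependence between groups.} Independence can be relaxed in two ways.

\begin{proposition}\label{prop:dep}
The conclusion of Theorem~\ref{thm:valid} also holds in the following cases.
\begin{enumerate}
\item[(a)] In place of Assumption~\ref{asm:main}(i), each triple $(A_j,R_j,V_j)$ is conditionally independent of the collection of triples outside a fixed set of at most $d$ groups that includes $j$. In Definition~\ref{def:ladder} and in the procedures, $(a,b)$ is replaced by $(da,db)$.
\item[(b)] In Example~\ref{ex:new}, the groups are exchangeable instead of i.i.d.
\end{enumerate}
\end{proposition}

\paragraph{Within-group exchangeability alone.} If the units within each group of Example~\ref{ex:cond} are exchangeable, no assumption across groups is needed. One pseudo-observation then suffices, provided that we scan from the best scores and stop at the first failure.

Let $s_1<\dots<s_m$ be the scores of all units, labeled or not, which we assume to be distinct. Set $s_{m+1}=\infty$ and $w=\max_ju_j/k_j$, and fix a starting rank $\ell_0\in[m]$ in advance. Let $\tau$ be the first $\ell\in\{\ell_0,\dots,m\}$ with $A(s_\ell)+w>\alpha R(s_\ell)$, or $m+1$ if there is none. Select nothing if $\tau=\ell_0$. Otherwise select the test units with scores below $s_\tau$.

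\begin{theorem}\label{thm:down}
Suppose that, given $\cG$, the joint law of all units is invariant under permutations within each group. Then this rule satisfies $\E[\FDP\mid\cG]\le\alpha$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Finite-sample FDR control for hierarchical data does not require exchangeability. Independence of the groups, bounded influence and a first-moment inequality suffice, and in smooth problems the cost relative to uncorrected BH is logarithmic in the number of groups. In particular, one label per group makes exact group-conditional control possible.

The results have limits. We have not optimized constants or run experiments. The penalty equals several times the largest group's influence, which matters when there are few groups or one dominant group. The deterministic procedure can return nothing when \eqref{eq:slope} fails, for example if the scores are heavily tied. Theorem~\ref{thm:lower}(b) leaves a logarithmic gap. It would be useful to replace $a$ and $b$ by average group sizes, and to learn the score from the same labels that define $A$.

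\appendix
\section*{Appendix}
\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:none}}

Fix values $g_{K+1},\dots,g_M$ of the test features and $\epsilon\in(0,1)$. Replace $P_G$ by its mixture, with weight $\epsilon$, with the uniform law on these values. At these values only, change $P_{Z\mid G}$ by keeping the law of $X$ and setting $Y=c(X)$. In the new model the test features take the fixed values with positive probability, and in that case $\FDP=\One{\cR\ne\varnothing}$. The conditional probability of a selection is therefore at most $\alpha$.

Given the test features, the test covariates have the same law in both models. Since $P_G$ is nonatomic, the laws of the labeled data differ by at most $K\epsilon$ in total variation. So the conditional probability of a selection in the original model is at most $\alpha+K\epsilon$. Let $\epsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

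Let $M=2m$. In the first $m$ groups all scores equal $1$. Exactly $\lfloor\alpha m-k\rfloor$ of these groups consist of two nulls, and the rest contain no nulls. In the other $m$ groups all scores equal $2$, and units are null independently with probability $\alpha+m^{-1/2}$.

The threshold $1$ always passes. The threshold $2$ passes whenever at most $\alpha m$ labels in the second half are null, and the probability of this tends to $\pi_0=\Phi(-1/\sqrt{\alpha(1-\alpha)})$. Given the labels, the expected FDP is at least $\alpha-(k+1)/m$ at the first threshold, and at least $\alpha-(k+1)/m+1/(2\sqrt m)$ at the second. Hence
\[
\mathrm{FDR}\ge\alpha-\frac{k+1}{m}+\frac{\pi_0-o(1)}{2\sqrt m}.
\]
This exceeds $\alpha$ for large $m$ if $k\le\pi_0\sqrt m/4$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

We condition on $\cG$ throughout. A nonempty half-line is an increasing union of sets $(-\infty,t]$, so the inequalities in Assumption~\ref{asm:main}(ii) and in the definition of closeness extend to all half-lines. For a data set $D=(A,R)$, define the half-line $I_D(y)=\{t:A(t)\le y\}$. Then
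\begin{equation}\label{eq:I}
A(I_D(y))\le y\ \text{ for }y\ge0,\qquad I_D(y-a)\subseteq I_{D'}(y)\ \text{ for close }D,D'.
\end{equation}
For $x=0,1,2$, put
\[
f_x^D(t)=\frac{\One{t\in I_D(\alpha r_{4+x}(D)-xa)}}{r_{4-x}(D)}.
\]
We claim that
\begin{equation}\label{eq:chain}
f_{x+1}^D\le f_x^{D'}\ \text{ for $x=0,1$ and close $D,D'$},\qquad\text{and}\qquad\int f_0^D\,dA\le\alpha.
\end{equation}
The second statement follows from \eqref{eq:I}. For the first, \eqref{eq:I} and $r_{5+x}(D)\le r_{4+x}(D')$ give
\[
I_D\big(\alpha r_{5+x}(D)-(x+1)a\big)\subseteq I_{D'}\big(\alpha r_{4+x}(D')-xa\big).
\]
Closeness is symmetric, so the denominators satisfy $r_{3-x}(D)\ge r_{4-x}(D')$. This proves \eqref{eq:chain}.

Now let $D$ be the observed data set, and obtain $D^j$ by replacing group $j$ with an independent copy. Then
\begin{equation}\label{eq:copy}
\text{$D^j$ has the law of $D$, is close to $D$, and is independent of $(A_j,V_j)$.}
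\end{equation}
Write $\bar V_j$ and $\bar A_j$ for the mean measures. By \eqref{eq:chain} and \eqref{eq:copy},
\begin{align*}
\E\int f_2^D\,dV_j&\le\E\int f_1^{D^j}dV_j=\E\int f_1^D\,d\bar V_j,\\
\E\int f_1^D\,d\bar A_j&=\E\int f_1^{D^j}dA_j\le\E\int f_0^D\,dA_j.
\end{align*}
Sum both lines over $j$. The function $f_1^D$ does not depend on $j$, and it is a nonnegative multiple of the indicator of a half-line. So Assumption~\ref{asm:main}(ii) gives $\sum_j\int f_1^Dd\bar V_j\le\sum_j\int f_1^Dd\bar A_j$ for every value of $D$. Therefore
\[
\E\bigg[\frac{\sum_{i\in\cC}H_i}{r_2}\bigg]=\E\int f_2^D\,dV\le\E\int f_0^D\,dA\le\alpha,
\]
which is the compound e-value property. Given the data and the test outcomes, e-BH and U-eBH select $\cC$ with probability at most $|\cC|/r_2$, and otherwise select nothing. Their FDR is thus at most the left side of the last display. \qed

\subsection{Proof of Lemma~\ref{lem:ladder}}

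We first check \eqref{eq:Bx}. If $r>0$ and $\Psi_x(r)\ge r$, then $k=Q(\alpha r-xa)$ satisfies $k-xb\ge r$ and $q_{(k)}+xa\le\alpha r\le\alpha(k-xb)$. Conversely, if $k$ satisfies the constraint in \eqref{eq:Bx}, then $r=k-xb\ge0$ and $\Psi_x(r)\ge r$.

Let $D$ and $D'$ be close. Since $Q(y)=R(I_D(y))$, \eqref{eq:I} gives $Q'(y)\ge Q(y-a)-b$, and hence $\Psi^D_{x+1}\le\Psi_x^{D'}$. It follows that $B_{x+1}(D)\le B_x(D')$, so \eqref{eq:rand} is a ladder. For \eqref{eq:det}, the inequality $r_{x+1}(D)\le r_x(D')$ holds for large $x$, where both sides equal $1$. If it holds at $x+4$, then
\[
\Psi^D_{x+1}(r_{x+5}(D))\le\Psi_x^{D'}(r_{x+4}(D')),
\]
so it holds at $x$.

Finally, $B_x\le B$ and $\Psi_x(1\vee B)\le Q(\alpha(1\vee B))=B$, where we use that $Q(\alpha)=0$ if $B=0$. Downward induction gives $r_x\le1\vee B$. Hence $\cC\subseteq\{i:q_i\le\alpha(1\vee B)\}=\cR_\BH$. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}

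For (a), let $B'=B(\alpha')$ and $r=B'-6b$. The hypothesis gives $r>0$ and $\alpha r-6a\ge\alpha'B'$. Thus $\Psi_6(r)\ge Q(\alpha'B')-6b=r$, so $r_6\ge B_6\ge r$. It follows that $\alpha r_6-2a\ge\alpha'B'$, which proves (a).

For (b), we may assume $B\ge1$. By Lemma~\ref{lem:ladder}, $\cC\subseteq\cR_\BH$ and $r_2\le B$, so $\cC$ is selected with probability at least $|\cC|/B$. The expected loss is at most $B-|\cC|^2/B\le2(B-|\cC|)$.

For $k\in[n]$, let $\alpha_k=\min_{l\ge k}q_{(l)}/l$ be the smallest level at which BH makes at least $k$ selections. If $|\cC|<k\le B$ at level $\alpha$, then (a) with $\alpha'=\alpha_k$ forces $\alpha_k\le\alpha<\alpha_k+6(a+b)/k$. Hence
\[
\int_0^1(B-|\cC|)\,d\alpha\le\sum_{k=1}^n\frac{6(a+b)}k\le6(a+b)(1+\log n),
\]
and (b) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Let $\lambda=\log(e+B/h)$, $J=\lceil\lambda/\gamma\rceil$ and $\bar x=4J+2$, so that $6\le\bar x\le10\lambda/\gamma$. The assumption on $B$ gives $(L+xh)/\gamma\le B/8$, and hence $xa/\alpha\le B/8$, for all $x\le\bar x$. Applying \eqref{eq:slope} at $y+xa/\alpha$ yields
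\begin{equation}\label{eq:contract}
\Psi_x(B-y)\ge B-(1-\gamma)y-L-xh\qquad\text{for }x\le\bar x,\ y\in[0,5B/8].
\end{equation}
With $y=(L+xh)/\gamma$ the right side equals $B-y$. Therefore
\[
B_x\ge B-(L+xh)/\gamma\ge7B/8\qquad\text{for }x\le\bar x.
\]
For the randomized procedure $|\cC|\ge\Psi_6(B_6)\ge B_6$, so its bound follows from Theorem~\ref{thm:rand}(b).

For the deterministic procedure, put $y_x=B-r_x$. Since $B_x/2\le r_x\le B$, we have $0\le y_x\le9B/16$ for $x\le\bar x$. By \eqref{eq:det} and \eqref{eq:contract},
\[
y_x\le(1-\gamma)y_{x+4}+L+xh\qquad\text{for }x\le\bar x-4.
\]
We iterate this $J$ times and use $(1-\gamma)^JB\le e^{-\lambda}B\le h$:
\[
y_2\le\sum_{k\ge0}(1-\gamma)^k\{L+(4k+2)h\}+h\le\frac L\gamma+\frac{5h}{\gamma^2}\le\frac B8.
\]
As $B\ge80$, we get $r_2\ge7B/8>\max\{1,B_2/2\}$. The maximum in \eqref{eq:det} is thus attained by its last term, so $r_2=\Psi_2(r_6)\le|\cC|$. The procedure selects $\cC$, and its loss is $B-|\cC|\le y_2$. \qed

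\subsection{Proof of Corollary~\ref{cor:smooth}}

Choose $t_-\in(0,t^*)$ with $\nu(t_-)<\alpha\rho(t^*)/4$. The quotient $\{\nu(t')-\nu(t)\}/\{\rho(t')-\rho(t)\}$ extends continuously to the diagonal, and it exceeds $\alpha$ when $t'=t^*$ and $t\in[t_-,t^*]$. By compactness and $C^1$ convergence, there are $\gamma\in(0,1/2)$ and $\eta>0$ such that, for large $M$,
\begin{equation}\label{eq:pop}
\alpha\,\E R(J)\le(1-2\gamma)\,\E A(J)
\end{equation}
for every interval $J\subseteq[t_-,1]$ whose right endpoint is within $\eta$ of $t^*$.

Fix a small $\epsilon>0$. Below, $C$ denotes constants that may depend on $\epsilon$ but not on $M$. For a fixed interval $J$, both $A(J)$ and $R(J)$ are sums of independent bounded nonnegative variables. Apply Bernstein's inequality to all intervals with endpoints in $\{0,1/M,\dots,1\}$. Each grid cell has bounded mean mass, so by sandwiching, with probability at least $1-1/M$,
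\begin{equation}\label{eq:conc}
|\mu(J)-\E\mu(J)|\le\epsilon\,\E\mu(J)+C\log M\qquad\text{for all intervals $J$ and }\mu\in\{A,R\}.
\end{equation}

We work on this event. There, $R(\cdot)/M$ and $A(\cdot)/M$ are uniformly within $O(\epsilon)+o(1)$ of $\rho$ and $\nu$. The half-line $I_0=I_D(\alpha B)$ contains every $t$ with $A(t)\le\alpha R(t)$, and it satisfies $A(I_0)\le\alpha B=\alpha R(I_0)$. Hence, for small $\epsilon$ and large $M$, its endpoint is arbitrarily close to $t^*$ and $B/M$ is arbitrarily close to $\rho(t^*)$. This proves the first claim. It also shows that $t_-\in I_D(\alpha B/4)$.

For $y\in[0,3B/4]$, let $J=I_0\setminus I_D(\alpha(B-y))$. If $J$ is nonempty, then \eqref{eq:pop} applies to it, and $A(J)$ is at most $\alpha y$ plus the largest atom of $A$. That atom is at most $C\log M$ by \eqref{eq:conc}. Combining \eqref{eq:pop} and \eqref{eq:conc},
\[
B-Q(\alpha(B-y))=R(J)\le\frac{(1+\epsilon)(1-2\gamma)}{1-\epsilon}\,y+C\log M\le(1-\gamma)y+C\log M
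\]
for small $\epsilon$. So \eqref{eq:slope} holds with $L=C\log M$, and Theorem~\ref{thm:det} bounds both losses by $O(\log M)$. The complementary event has probability at most $1/M$, and the loss never exceeds $bM$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $\sigma$ is small and $\sigma^2M$ is large, in terms of $\alpha$ only.

\paragraph{Construction.} Let $c_1=\frac12\Phi(-1/\sqrt{\alpha(1-\alpha)})$ and $\kappa=\lceil56/c_1\rceil$. Put $m=\lfloor M/(\kappa+3)\rfloor$, $n_1=M-3m\ge\kappa m$ and $r^*=n_1+m\le2n_1$. Both units of group $j$ have score $j$, and they are null independently with probability $\theta_j$. Thus $a=b=1$. For $j\le n_1$, choose $\theta_j\in\{0,1\}$ so that $\sum_{j\le r}\theta_j=\lceil(\alpha-\sigma m/n_1)r\rceil$ for all $r\le n_1$. For $j>n_1$, let $\theta_j=\alpha+\sigma$. Then
\begin{equation}\label{eq:g}
0\le\sum_{j\le r}\theta_j-r\{\alpha+g(r)\}<1,\qquad
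g(r)=\begin{cases}-\sigma m/n_1,&r\le n_1,\\ \sigma(r-r^*)/r,&r\ge n_1.\end{cases}
\end{equation}
The function $g$ is nondecreasing, at most $\sigma$, and Lipschitz with constant $2\sigma/n_1$.

Let $W_i=\alpha(n_1+i)-A(n_1+i)$. This is a random walk with $W_0\in(\sigma m-1,\sigma m]$ and steps distributed as $\alpha-\mathrm{Bernoulli}(\alpha+\sigma)$. We extend it to all $i\ge0$ and write $W_i=W_0-\sigma i+\xi_i$, where $\xi$ is a martingale. We may assume $W_0\ge12$. Let $\Lambda_z$ be the last $i\le3m$ with $W_i\ge z$, and put $\Lambda=\Lambda_0$. Then $B=n_1+\Lambda$ and $\cR_\BH=[B]$.

\paragraph{Step 1: BH overshoots.} If $\Lambda<3m$, then $0\le W_\Lambda<1$. If $\Lambda=3m$, then $0\le\sigma(\Lambda-m)\le\xi_\Lambda$. In both cases $\sigma|\Lambda-m|\le2+\max_{i\le3m}|\xi_i|$. Doob's inequality gives $\E\max_{i\le3m}\xi_i^2\le3m$, so
\[
\E(\Lambda-m)^2\le14m/\sigma^2.
\]

Let $T$ be the first time with $W_T<0$. Wald's identity gives $\E T\ge m-1/\sigma$. Hoeffding's inequality gives $\P\{T>i\}\le e^{-\sigma^2i/2}$ for $i\ge2m$, so $\E(T-2m)_+\le3\sigma^{-2}e^{-\sigma^2m}$. Let $\ell=\lceil\sigma^{-2}\rceil\le m$, and let $F$ be the event $\{W_{T+\ell}-W_T\ge1\}$. It is independent of $T$, and $\P(F)\to2c_1$ as $\sigma\to0$ by the central limit theorem. On $F\cap\{T\le2m\}$ we have $\Lambda\ge T+\ell$, and in all cases $\Lambda\ge(T\wedge2m)-1$. Therefore
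\[
\E\Lambda-m\ge\frac{c_1(1-e^{-\sigma^2m})-3e^{-\sigma^2m}}{\sigma^2}-\frac1\sigma-1\ge\frac{c_1}{2\sigma^2}.
\]
For $x\ge-m$ we have $x/(r^*+x)\ge x/r^*-x^2/(r^*n_1)$. Taking $x=\Lambda-m$ gives
\begin{equation}\label{eq:over}
\E g(B)\ge\frac{\sigma}{r^*}\Big(\frac{c_1}{2\sigma^2}-\frac{14}{\kappa\sigma^2}\Big)\ge\frac{c_1}{8\sigma n_1}.
\end{equation}

\paragraph{Step 2: the lower bounds.} The test outcomes are independent of the labels. So, given the labels and any external randomness, the expected FDP of a nonempty set $\cR$ is the average of $\theta_j$ over $\cR$. Let $\Delta=\Loss(\cR)$. We claim that the conditional expected FDP is at least $\alpha+g(B)-\Delta/n_1$. If $\Delta=B$, this bound is nonpositive. Otherwise, \eqref{eq:g} shows that the average over $\cR\cap[B]$ is at least $\alpha+g(B)-\Delta/B$, and every other selected unit has $\theta_j=\alpha+\sigma\ge\alpha+g(B)$. The claim follows. With \eqref{eq:over}, FDR control implies $\E\Delta\ge c_1/(8\sigma)$.

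A threshold procedure selects $[\hat r]$ for some $\hat r\ge0$, and $\Delta=(B-\hat r)_+$. By \eqref{eq:g} and $g(0)\le0$,
\[
\alpha\ge\E[\{\alpha+g(\hat r)\}\One{\hat r>0}]\ge\alpha+\E g(B)-\frac{2\sigma}{n_1}\E\Delta-\alpha\P\{\hat r=0\}.
\]
Together with \eqref{eq:over}, this gives the inequality in (b).

\paragraph{Step 3: the randomized procedure.} If $A(r)+12\le\alpha r$, then $\Psi_6(r-6)\ge r-6$. In that case $r_6\ge r-6$ and $|\cC|\ge r$. Hence $B-|\cC|\le\Lambda_0-\Lambda_{12}$.

Let $T'$ be the first time with $W_{T'}\le W_0-12$. Wald's identity gives $\E T'\le13/\sigma$. The walk $W'_i=W_0+W_{T'+i}-W_{T'}$ has the law of $W$, and $W_i'\ge W_{T'+i}+12$. So $\Lambda_0\le T'+\Lambda'_{12}$, where $\Lambda'_{12}$ is defined from $W'$. Thus $\E(\Lambda_0-\Lambda_{12})\le13/\sigma$, and Theorem~\ref{thm:rand}(b) gives the bound $26/\sigma$.

\paragraph{Step 4: the deterministic procedure.} By Hoeffding's inequality and a union bound, with probability at least $1-M^{-2}$ every increment $A(r')-A(r)$, $0\le r<r'\le M$, is within $\sqrt{3(r'-r)\log M}$ of its mean. We work on this event. Since $\sigma^2M/\log M$ is large, \eqref{eq:g} gives $B\ge r^*-m/20$.

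For $n_1/5\le r\le B$ we have $Bg(B)-rg(r)\ge c_2\sigma(B-r)$, with $c_2>0$ depending only on $\alpha$. Indeed, the left side equals $\sigma(B-r)$ if $r\ge n_1$, and it is at least $\sigma m/5-\sigma m/20$ if $r<n_1$. By the inequality of arithmetic and geometric means, for such $r$,
\begin{equation}\label{eq:incr}
A(B)-A(r)\ge(\alpha+c_2\sigma/2)(B-r)-C_2\sigma^{-1}\log M,
\end{equation}
where $C_2$ depends only on $\alpha$.

Now take $y\in[0,3B/4]$ and $r=Q(\alpha(B-y))\le B$. Then $r\ge n_1/5$, because $A(\lceil n_1/5\rceil)\le\alpha\lceil n_1/5\rceil+1\le\alpha B/4$. If $r<B$, then $A(r)>\alpha(B-y)-1$, so $A(B)-A(r)\le\alpha y+1$. By \eqref{eq:incr}, condition \eqref{eq:slope} holds with $1-\gamma=\alpha/(\alpha+c_2\sigma/2)$ and $L=O(\sigma^{-1}\log M)$. Here $\gamma$ is of order $\sigma$ and $B\ge n_1\ge M/2$, so Theorem~\ref{thm:det} applies. The output is nonempty and the loss is $O(\sigma^{-2}\log M)$. The complementary event adds at most $1/M$ to the expected loss. \qed

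\subsection{Proof of Proposition~\ref{prop:dep}}

The proof of Theorem~\ref{thm:valid} uses independence only through \eqref{eq:copy}. For (a), form $D^j$ by keeping the groups outside the set associated with $j$. Redraw the groups inside it from their conditional law given those outside, using fresh randomness. Then \eqref{eq:copy} holds, with closeness defined by $(da,db)$.

For (b), let $V_j^\circ=\sum_lH_l\delta_{S_l}$, summing over all units of group $j$. Swapping a test group $j$ with a labeled group $k$ gives a data set $D'$ that is close to $D$. Since $D'$ is also close to itself, \eqref{eq:chain} gives $f_2^D\le f_1^{D'}\le f_0^{D'}$. By exchangeability,
\[
\E\int f_2^D\,dV_j^\circ\le\E\int f_0^{D'}dV_j^\circ=\E\int f_0^D\,dV_k^\circ.
\]
Averaging over $k\le K$ and summing over $j>K$ gives $\E\int f_2^DdV\le\E\int f_0^DdA\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:down}}

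Condition on $\cG$, and write $A_{[\ell]}=A(s_\ell)$ and $R_{[\ell]}=R(s_\ell)$. Fix a test unit $i$ and a labeled unit $l$ in the same group $j$. Primes denote quantities computed after swapping their data. Suppose that $i$ is a selected null, and let $p$ be the rank of its score. Then $p<\tau$, $\ell_0<\tau$ and $|\cR|=R_{[\tau-1]}$. The swap places a labeled null at rank $p$, so
\begin{align*}
&A'_{[\ell]}\le A_{[\ell]},\quad R'_{[\ell]}\ge R_{[\ell]}&&\text{for }\ell<p,\\
&A_{[\ell]}\le A'_{[\ell]}\le A_{[\ell]}+w,\quad R'_{[\ell]}\le R_{[\ell]}&&\text{for }\ell\ge p.
\end{align*}
The first line gives $\tau'\ge p$, and the second gives $\tau'\le\tau$.

We claim that $A'_{[\tau']}\le\alpha|\cR|$. If $\tau'<\tau$, then rank $\tau'$ passes for the original data, so $A'_{[\tau']}\le A_{[\tau']}+w\le\alpha R_{[\tau']}\le\alpha|\cR|$. If $\tau'=\tau$, then rank $\tau-1$ passes for the swapped data, so $A'_{[\tau]}\le A'_{[\tau-1]}+w\le\alpha R'_{[\tau-1]}\le\alpha|\cR|$.

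After the swap, unit $l$ is null and has score $s_p\le s_{\tau'}$. With $0/0=0$, invariance under the swap therefore gives
\[
\E\bigg[\frac{H_i\One{i\in\cR}}{|\cR|\vee1}\bigg]\le\alpha\,\E\bigg[\frac{H_l\One{S_l\le s_\tau}}{A(s_\tau)}\bigg].
\]
Average over the $k_j$ labeled units, then sum over the $u_j$ test units and over $j$. The numerators on the right add up to $A(s_\tau)$, so the FDR is at most $\alpha$. \qed

\end{document}
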